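# Saturating Forces Heat the Hybridizable Neural Time Integrator at Every Step Size

Claude

*Autonomous unpublished manuscript*

## Abstract

The hybridizable neural time integrator of Kinch et al. places a network with saturating activations inside a mixed finite element scheme, and runs it at a fixed step $h$ for arbitrarily many rollouts. We ask whether the rollouts stay bounded when the force is bounded and its potential is confining. For saturating forces they need not, however small $h$ is. In one dimension, every restoring force that saturates faster than $|u|^{-1/2}$ has rollouts whose energy grows linearly in time. For forces such as $-a\tanh u$, the largest possible rate is exactly $a^2h/4$. For isotropic forces with algebraic saturation, including a single RMS normalization layer, an open set of initial data of infinite volume heats at this rate, in every dimension. For scalar tanh networks we also locate the onset: rollouts starting below energy $ch^{-2}$ are bounded for all time, and heating occurs from energy $Ch^{-2}$.

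## 1 Introduction

Kinch et al. [1] forecast dynamics $\ddot u=\mathcal N(u,\dot u)$ with a mixed finite element method in time, in which $\mathcal N$ is a transformer. They derive a discrete energy law for potential forces and offer it as a basis for long-term stability. Two features set their problem apart from classical ones. The step is held fixed while the number of rollouts tends to infinity. The network is built from tanh activations and dynamic tanh normalization, so its force saturates.

Saturation looks helpful, since it rules out the growing stiffness that usually destabilizes an integrator at large amplitude. This suggests a question. *If the force is conservative, restoring and saturating, are all rollouts bounded once $h$ is small?*

Backward error analysis [2] and numerical KAM theory [3] give long-time stability on a fixed compact set as $h\to0$, and do not address this question. Linear energy drift of the midpoint rule was observed in [4], for a potential whose exact motion is already unbounded. The closest results concern discontinuous or externally driven systems. Arnold and Zharnitsky [5] construct escaping orbits for a switching Hamiltonian system. Alwani and Vivaldi [6] find accelerator modes for a sign force on a lattice. Accelerating sets of positive measure occur for driven bouncing balls [7] and for piecewise smooth Fermi–Ulam models [8]. In our setting the equation is autonomous, every exact solution is bounded, and the potential may be analytic and strictly convex.

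We prove that heating occurs at every step size (Theorem 2), determine its maximal rate (Theorem 3), show that it can fill open sets (Theorem 4), and find the order of the energy at which it begins (Theorem 5). To our knowledge these statements are also new for the Störmer–Verlet method. The first construction uses the idea of the anti-integrable limit [9], and the reduction to Verlet form is that of [10].

## 2 Results

The mechanism is visible for the recurrence $x_{n+1}-2x_n+x_{n-1}=-\operatorname{sgn}x_n$. It has an exact solution whose half-oscillations last $k,k+1,k+2,\dots$ steps. Each crossing of the origin occurs about a quarter of a step after a grid point, so the accelerating force acts for too long. At high speed one step jumps across the whole unsaturated region, and a smooth network resembles this sign force. The work lies in controlling the difference for infinite time.

### 2.1 Tanh networks

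Consider a scalar network $\mathcal N(u)=\Psi(\tanh(w_1u+b_1),\dots,\tanh(w_mu+b_m))$, where $\Psi$ is real analytic near $[-1,1]^m$. Suppose that its limits at $\pm\infty$ point toward the origin. Whatever its weights and depth, it has linearly heating rollouts at every step size for which the scheme is well posed. For small $h$, the least initial energy of an unbounded rollout has exact order $h^{-2}$.

For $\mathcal N=-\tanh$, no rollout gains energy asymptotically faster than $h/4$ per unit time, and some attain this rate.

### 2.2 Normalization layers

Let $\mathcal N(u)=-u/\sqrt{1+|u|^2}$ on $\mathbb R^d$. Up to scaling this is an RMS normalization layer [11], and its potential is analytic and strictly convex. For every $d$ and $h$, an open set of initial data of infinite volume heats at rate $h/4$. The same conclusion, with the corresponding rate, holds for radial arctan and softsign forces.

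Here the algebraic tail of the force stabilizes the resonance. It pushes grid points away from the origin, which traps the phase of each crossing between two soft walls.

## 3 Discussion

The discrete energy law holds exactly along all of these rollouts. It equates the change in kinetic energy with a work sum, and that sum is not a function of the state. It therefore cannot confine the solution.

The architecture of [1] does admit a remedy. In the notation below, $\lambda_n$ and $\lambda_{n+1}$ are linear functions of the local inputs $(u_n,J_n,J_{n+1})$. One may therefore use the averaged force of [12],

$$\mathcal N_n=-\int_0^1\nabla V\big(\lambda_n+s(\lambda_{n+1}-\lambda_n)\big)\,ds .$$

By (3), this conserves the energy exactly.

Our theorems concern forces that do not depend on velocity. The trained models in [1] do depend on velocity, and we do not claim that they blow up. We also leave open whether the heating set has positive measure under exponential saturation. Theorem 4 covers every algebraic order $\gamma\ge1$, but not tanh.

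## 4 Methods

On a rollout domain $[t_-,t_+]$ with cells of size $h$, the scheme of [1] seeks a piecewise constant $u$ and a continuous piecewise linear $J$ such that

$$(J,v)+(u,v')=\lambda_+v(t_+)-\lambda_-v(t_-),\qquad (J',q)=(\mathcal N,q)\tag{1}$$

for all test functions $q,v$ in the respective spaces. The terminal values $(\lambda_+,J(t_+))$ initialize the next domain. We number cells and nodes consecutively across domains, and write $\mathcal N_n$ for the force on cell $n$.

**Lemma 1 (Cellwise form).** *The mortars extend to values $\lambda_n$ at all nodes, in such a way that (1) is equivalent to*

$$u_n=\lambda_n+\tfrac h2J_n+\tfrac{h^2}6\mathcal N_n,\quad J_{n+1}=J_n+h\mathcal N_n,\quad \lambda_{n+1}=\lambda_n+\tfrac h2(J_n+J_{n+1}).\tag{2}$$

*Consequently,*

$$\tfrac12|J_{n+1}|^2-\tfrac12|J_n|^2=\mathcal N_n\cdot(\lambda_{n+1}-\lambda_n).\tag{3}$$

Identity (3) is the energy law of [1, Theorem 2], with mortar increments in place of the increments of $u$ written there.

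From now on $\mathcal N_n=\mathcal N(u_n)$, where $\mathcal N=-\nabla V$ is bounded and continuous on $\mathbb R^d$ and $V(0)=0$. We assume that the step is well posed, meaning that $u\mapsto u-\frac{h^2}6\mathcal N(u)$ is a homeomorphism. This holds for every $h$ if $V$ is convex, and for small $h$ if $\mathcal N$ is Lipschitz. The energy is

$$E_n=\tfrac12|J_n|^2+V(\lambda_n).$$

**Theorem 2 (Heating at every step size).** *Let $d=1$ and $a,b>0$. Suppose that*

$$\mathcal N(u)=-a+o(u^{-1/2})\ \ (u\to+\infty),\qquad \mathcal N(u)=b+o(|u|^{-1/2})\ \ (u\to-\infty).$$

*For every $h$ there is a rollout with $E_n\asymp n$ as $n\to\infty$. If $a=b$, it can be chosen so that $E_n/(nh)\to a^2h/4$.*

**Theorem 3 (Maximal heating rate).** *In Theorem 2, let $a=b$ and $|\mathcal N|<a$ everywhere. Suppose that, as $|u|\to\infty$, the quantity $a-|\mathcal N(u)|$ is either $O(|u|^{-\gamma})$ for some $\gamma>1$ or comparable to $|u|^{-1}$. Then every rollout satisfies*

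$$\limsup_{n\to\infty}\frac{E_n}{nh}\le\frac{a^2h}{4}.$$

**Theorem 4 (Open sets of heating rollouts).** *Let $d\ge1$ and $\mathcal N(u)=-f(|u|)\,u/|u|$, where*

$$f(s)=a-cs^{-\gamma}+O(s^{-\gamma-1})\quad(s\to\infty),\qquad a,c>0,\quad\gamma\ge1.$$

*For every $h$ there is an open set of initial data $(\lambda_0,J_0)\in\mathbb R^{2d}$, of infinite volume, on which $E_n/(nh)\to a^2h/4$.*

**Theorem 5 (Onset of heating).** *In Theorem 2, suppose that $\mathcal N$ extends to a bounded holomorphic function on a strip around $\mathbb R$. Suppose also that it approaches its limits exponentially fast, uniformly in the strip, as $\operatorname{Re}u\to\pm\infty$. There are $c,C,h_0>0$ such that, for $h<h_0$:*

1. *if $E_0\le ch^{-2}$, then $E_n\le4ch^{-2}$ for all $n$;*
2. *some rollout with $E_0\le Ch^{-2}$ satisfies $E_n\asymp n$.*

**Remark 1.** The value of the coefficient $1/6$ in (2) plays no role in the proofs. Replacing it by $0$ or $1/4$ gives the same theorems for the Störmer–Verlet and implicit midpoint methods.

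## Appendix A. Discrete model form

**Proof of Lemma 1.** Test the first equation of (1) with the nodal basis. The resulting equations say that

$$u_n-\tfrac h6(2J_n+J_{n+1})\qquad\text{and}\qquad u_{n-1}+\tfrac h6(J_{n-1}+2J_n)$$

agree at interior nodes, and that at each end the available expression equals the mortar. Call this value $\lambda_n$. The second equation of (1) gives $J_{n+1}-J_n=h\mathcal N_n$. Formulas (2) and (3) follow. ∎

Put $\varepsilon=h^2$ and $x_n=\lambda_n+\frac h2J_n$. Then $hJ_n=x_n-x_{n-1}$, $\lambda_n=\frac12(x_n+x_{n-1})$, and

$$\delta^2x_n:=x_{n+1}-2x_n+x_{n-1}=\varepsilon F(x_n).\tag{4}$$

Here $F(x)=\mathcal N(u)$, where $u-\frac\varepsilon6\mathcal N(u)=x$. Since $u-x$ is bounded, $F$ inherits the asymptotics assumed for $\mathcal N$, and it is isotropic when $\mathcal N$ is. The step map is a composition of shears, so it is a volume-preserving homeomorphism.

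We divide time into *blocks* with ends $T_k$ and lengths $\ell_k=T_{k+1}-T_k$. Let $\varphi_k$ be the hat function of this coarse mesh at $T_k$. Summation by parts gives, for any sequence,

$$\sum_n\varphi_k(n)\,\delta^2x_n=\frac{x_{T_{k+1}}-x_{T_k}}{\ell_k}-\frac{x_{T_k}-x_{T_{k-1}}}{\ell_{k-1}}.\tag{5}$$

On a block of length $\ell=\ell_k$, Green's formula is

$$x_{T_k+j}=\Big(1-\frac j\ell\Big)x_{T_k}+\frac j\ell\,x_{T_{k+1}}-\sum_{i=1}^{\ell-1}\mathsf K(j,i)\,\delta^2x_{T_k+i},\tag{6}$$

where $\mathsf K(j,i)=\min(i,j)(\ell-\max(i,j))/\ell$. We have

$$0\le \mathsf K(j,i)\le \frac{i(\ell-i)}{\ell},\qquad \sum_i\mathsf K(j,i)=\frac{j(\ell-j)}2,\qquad |\mathsf K(j+1,i)-\mathsf K(j,i)|\le1.$$

Write $a_+=a$ and $a_-=b$.

**Lemma 6 (Energy on a block).** *Fix $h$, let $d=1$, and let $\sigma=\pm$. Suppose that inside a block of length $\ell\to\infty$ we have $\delta^2x_n=\varepsilon(-\sigma a_\sigma+R_n)$ with $\sum|R_n|=o(\ell)$, and that the end values are $o(\ell^2)$. Then $E_n=h^2a_\sigma^2\ell^2/8+o(\ell^2)$ throughout the block.*

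*Proof.* By (6), $\sigma x_{T_k+j}=\varepsilon a_\sigma j(\ell-j)/2+o(\ell^2)$, with increments $\varepsilon a_\sigma(\ell/2-j)+o(\ell)$. Insert these into $E_n$, using $V(u)=a_\pm|u|+o(|u|)$ as $u\to\pm\infty$. ∎

## Appendix B. Proofs of theoretical results

### B.1 Construction of heating rollouts

**Proof of Theorem 2.** Let $\sigma_k=(-1)^k$, $a_k=a_{\sigma_k}$ and $\delta=\min(a,b)$. Choose $B$ so that $F$ is within $\delta/8$ of its limits for $|x|\ge B$.

Take $T_0=0$ and $\ell_0$ large. Let $\ell_k$ be the least integer with $a_k\ell_k>a_{k-1}\ell_{k-1}$. The difference of these two products is at most $\max(a,b)$, so

$$\tau_k:=\tfrac12\sigma_k(a_k\ell_k-a_{k-1}\ell_{k-1})+\tfrac12(b-a)\in[-a+\delta/2,\ b-\delta/2].$$

Let $\mathcal X$ be the set of sequences with $x_0=0$, $|x_{T_k}|\le B$, and

$$\tfrac14\varepsilon a_kj(\ell_k-j)\le\sigma_kx_{T_k+j}\le\tfrac34\varepsilon a_kj(\ell_k-j),\qquad0<j<\ell_k.$$

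This set is convex and compact in the product topology. For $k\ge1$, let $\Psi_k(x)$ be $\sum_n\varphi_k(n)F(x_n)$ minus $\varepsilon^{-1}$ times the right side of (5).

On $\mathcal X$, the deviations of $F$ from its limit at the interior points of block $k$ have absolute sum

$$o(1)\,\varepsilon^{-1/2}\sum_j\big(j(\ell_k-j)\big)^{-1/2}=o(1)\qquad(\ell_0\to\infty).\tag{7}$$

The interior hat weights on block $k$ sum to $(\ell_k-1)/2$. Hence, for large $\ell_0$,

$$|\Psi_k(x)-F(x_{T_k})+\tau_k|\le\delta/4.$$

In particular, $\Psi_k<0$ when $x_{T_k}=B$, and $\Psi_k>0$ when $x_{T_k}=-B$.

Define a continuous map on $\mathcal X$ as follows. Replace each interior value by the right side of (6), with $\varepsilon F(x_n)$ in place of $\delta^2x_n$. For $k\ge1$, replace $x_{T_k}$ by the point of $[-B,B]$ nearest to $x_{T_k}+\Psi_k(x)$.

Once $\varepsilon a_k(\ell_k-1)\ge8B$, the new interior values satisfy the defining bounds with $5/16$ and $11/16$ in place of $1/4$ and $3/4$. So the map preserves $\mathcal X$, and it has a fixed point by the Schauder–Tychonoff theorem.

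This fixed point solves (4) at interior indices. The boundary signs force $\Psi_k=0$, and (5) then gives (4) at $T_k$.

Finally, $1\le\ell_{k+2}-\ell_k\le C$, so $\ell_k\asymp k$ and $T_k\asymp k^2$. Lemma 6 gives $E_n\asymp n$. If $a=b$, then $\ell_k=\ell_0+k$ and $T_k\sim k^2/2$, so $E_n/(nh)\to a^2h/4$. ∎

**Proof of Theorem 5, part 2.** With exponential tails, the sum in (7) is $O((\varepsilon\ell_0)^{-2})$, uniformly for small $h$. The slope terms in $\Psi_k$ are $O(B/(\varepsilon\ell_0))$, and $B$ can be chosen independently of $h$. The construction therefore works with $\ell_0=\lceil C_1/\varepsilon\rceil$ for a fixed $C_1$. Then $x_1-x_0=O(1)$, and the rollout started at index $1$ has initial energy $O(h^{-2})$. ∎

### B.2 The maximal rate

**Proof of Theorem 3.** Divide $x$ by $\varepsilon a$, so that $\delta^2x_n=F(x_n)$ with $|F|<1$. Extend the solution to negative times. Put $r=1-|F|$, and choose $B$ so that $F=-(1-r)\operatorname{sgn}x$ and $r\le1/4$ for $|x|>B$.

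A *run* is a maximal interval of indices on which $\sigma x_n>B$ for a fixed sign $\sigma$. On a run, $\sigma\delta^2x_n\le-3/4$. Hence every run is finite. A run $T+1,\dots,T+m$ is entered and left at speed greater than $3(m-1)/8$, and satisfies

$$\sigma x_{T+j}\ge B+\tfrac38(j-1)(m-j).\tag{8}$$

Speeds change by less than $1$ per step. A long run therefore has neighbors of opposite sign and of length at least $m/3$, each separated from it by at most one index.

For consecutive long runs with signs $\sigma_k$, let $T_k$ be the index preceding run $k$, and put $p_k=-\sigma_kx_{T_k}\ge-B$. Identity (5) becomes

$$\frac{p_k+p_{k+1}}{\ell_k}+\frac{p_{k-1}+p_k}{\ell_{k-1}}=\sigma_kF(x_{T_k})-\frac{\ell_k-\ell_{k-1}}2+\sum_{n>T_k}\varphi_k(n)r(x_n)-\sum_{n<T_k}\varphi_k(n)r(x_n).$$

Put $\beta=1$ under the first tail hypothesis and $\beta=\log\ell_k$ under the second. By (8), the terms with $n\ge T_k+2$ sum to $O(\beta/\ell_k)$. The last point of the run needs no decay, since its weight is at most $1/\ell_k$.

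Suppose that $\ell_k\ge\ell_{k-1}+2$. Dropping the last sum gives

$$\frac{2(p_k+B)}{\ell_k}+1-\sigma_kF(x_{T_k})\le r(x_{T_k+1})+O(\beta/\ell_k).$$

Since $r(x_{T_k+1})\le1/4$, we get $p_k\le\ell_k/8+o(\ell_k)$. The bound on the entry speed then gives $|x_{T_k+1}|\ge\ell_k/4-o(\ell_k)$. So the right side is $O(\beta/\ell_k)$, and therefore

$$|x_{T_k}|=O(\beta),\qquad r(x_{T_k})=O(\beta/\ell_k).$$

This is impossible for large $\ell_k$. In the first case $r$ is bounded below on compact sets. In the second case $r(x)\ge c/(1+|x|)$.

Thus $\ell_{k-1}\ge\ell_k-1$ for all long blocks. Going backward, a block of large length $\ell$ in positive time is preceded, in positive time, by blocks of lengths at least $\ell-1,\ell-2,\dots$, down to a constant depending on the solution. It therefore starts after index $\ell^2/2-O(\ell)$.

Every state of large energy has large speed or large position, so it belongs to a long block. In the original units, Lemma 6 gives it energy $h^2a^2\ell^2/8+o(\ell^2)$. The bound follows. ∎

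### B.3 Trapping by algebraic tails

**Proof of Theorem 4.** Divide the solution of (4) by $\varepsilon a$ and denote it by $\mathbf x_n$. The force has the assumed form, with $a=1$ and a new constant $c>0$.

*Step 1: reduction to a scalar sequence.* The angular momentum $\Lambda=|\mathbf x_n\wedge\mathbf x_{n+1}|$ is conserved, and we take $\Lambda\le1$. Write $\mathbf x_n=x_n\mathbf e_n$, with unit vectors satisfying $\mathbf e_n\cdot\mathbf e_{n+1}\ge0$.

The component of $\mathbf x_{n\pm1}$ orthogonal to $\mathbf e_n$ has length $t=\Lambda/|x_n|$. Hence

$$x_{n\pm1}-\mathbf x_{n\pm1}\cdot\mathbf e_n=t\,\chi(t/x_{n\pm1}),\qquad\chi(v)=\frac{1-\sqrt{1-v^2}}{v},$$

with value $0$ if $\Lambda=0$. The function $\chi$ is odd, bounded by $1$, and Lipschitz on $[-\frac12,\frac12]$. Taking the component of (4) along $\mathbf e_n$ gives $\delta^2x_n=-\operatorname{sgn}x_n+R_n$, where

$$|R_n|\le C/|x_n|,\tag{9}$$

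$$R_n=c\operatorname{sgn}(x_n)|x_n|^{-\gamma}+O(|x_n|^{-\gamma-1})+O(|x_{n-1}x_nx_{n+1}|^{-1}).\tag{10}$$

Estimate (9) holds if $|x_n|\ge2$. Estimate (10) holds if all three moduli are at least $2$; it uses the oddness of $\chi$ and the bound $|x_{n+1}+x_{n-1}|\le C|x_n|$.

*Step 2: phase variables.* Take $T_k=k(k-1)/2$, so that $\ell_k=k$, and put $\sigma_k=(-1)^k$. Define

$$w_k=\frac{2k-1}4,\qquad p_k=-\sigma_kx_{T_k},\qquad\theta_k=\frac{p_k}{w_k},\qquad z_k=\sigma_k\big(\theta_k-\tfrac14\big),$$

$$\mu_k=\frac{w_kw_{k+1}}k,\qquad y_k=\mu_k(z_{k+1}-z_k).$$

Call block $k$ *regular* if $\sigma_kx_{T_k+j}>j(k-j)/8$ for $0<j<k$. If $|R_{T_k+j}|\le C/(j(k-j))$, as on a regular block, then (6) gives

$$\sigma_kx_{T_k+j}=\frac{j(k-j)}2-\Big(1-\frac jk\Big)p_k+\frac jk\,p_{k+1}+O(1).\tag{11}$$

For regular blocks $k-1$ and $k$ with $p_k>0$, identity (5) reads

$$\frac{p_k+p_{k+1}}k+\frac{p_{k-1}+p_k}{k-1}=\frac12-S_k,\qquad S_k:=-\sigma_k\sum_n\varphi_k(n)R_n.$$

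Using $w_k+w_{k+1}=k$, this is equivalent to

$$y_k-y_{k-1}=\frac{w_kz_k}{2k(k-1)}+\sigma_kw_kS_k.\tag{12}$$

*Step 3: a Lyapunov function.* Set

$$g(\theta)=\sum_{j\ge0}\big[(j+\theta)^{-\gamma}-(j+1-\theta)^{-\gamma}\big],\qquad G(\theta)=\int_\theta^{1/2}g.$$

The function $g$ is positive on $(0,\frac12)$, and $g-\theta^{-\gamma}$ is smooth on $[0,\frac12]$. Thus $G\to\infty$ as $\theta\to0$, and $G\asymp\theta^{1-\gamma}$ there if $\gamma>1$. Put

$$(Y_k,\alpha)=\begin{cases}(w_k^{1-\gamma/2},\,1),&\gamma\le2,\\ (1,\ 1/(\gamma-1)),&\gamma>2,\end{cases}\qquad\kappa_k=\tfrac c2w_k^{2-\gamma},\qquad W_k=G(\tfrac12-\theta_k),$$

$$H_k=Y_k^{-2}\Big[y_k^2+1-\tfrac1{16}z_kz_{k+1}+\kappa_k(W_k+W_{k+1})\Big],\qquad M=3+cG(\tfrac14).$$

We prove the following claim for large $K$.

*If block $K-1$ is regular, $\theta_{K-1},\theta_K\in(0,\frac12)$, and $H_{K-1}<M-1$, then for all $k\ge K$ block $k$ is regular, $\theta_{k+1}\in(0,\frac12)$, and $H_k\le M$.*

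We argue by induction on $k$. Constants may depend on $M$, but not on $k$ or $K$.

The bound $H_{k-1}\le M$ gives $|y_{k-1}|\le CY_k$ and $\theta_{k-1},\theta_k\le\frac12-\delta k^{\alpha-1}$ for some $\delta>0$. Also $\theta_{k-1}+\theta_k=\frac12+O(Y_k/k)$. After decreasing $\delta$,

$$\delta k^{\alpha-1}\le\theta_{k-1},\theta_k\le\tfrac12-\delta k^{\alpha-1}.\tag{13}$$

Since $\alpha\gamma\ge1$, it follows that

$$A_k:=w_k^{1-\gamma}\theta_k^{-\gamma}=w_kp_k^{-\gamma}\le C.$$

*Step 4: the next block is regular.* By (11) for block $k-1$, we have $|x_{T_k-1}|=k/2+p_k+O(1)$. Hence $\sigma_kx_{T_k+1}=k/2-p_k+O(1)\ge k/5$. So (10) applies at $T_k$, and gives $w_k|R_{T_k}|\le C$.

Suppose that regularity first fails at $T_k+j_*$. Keep the sequence through that index, and continue it with the constant force $-\sigma_k$. If there is no failure, keep the whole block.

The resulting sequence satisfies (11) and (12), and (9) gives $w_k|S_k|\le C\log k$. Thus

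$$\theta_{k+1}=\tfrac12-\theta_k+O\big((Y_k+\log k)/k\big).$$

The error is $o(k^{\alpha-1})$, so $\theta_{k+1}$ satisfies (13) with $\delta/2$ in place of $\delta$. Since $p_k<k/4$ and $p_{k+1}>0$, formula (11) gives

$$\sigma_kx_{T_k+j}\ge\tfrac14j(k-j)-C>\tfrac18j(k-j).$$

This excludes a failure. Block $k$ is therefore regular, and (10) holds on the support of $\varphi_k$.

*Step 5: the force at a crossing.* At interior points of the two blocks, (11) gives

$$|x_{T_k\pm j}|=\Big(1-\frac jk\Big)w_k(j\mp\theta_k)\Big(1+O\Big(\frac1{k-j}\Big)\Big).$$

The hat weights equal $1-j/k$ up to the same relative error. The error factors are bounded away from zero, by regularity.

Insert this into (10). The triple products contribute $O(k^{-2-\alpha})$ to $S_k$, because each triple contains at most one block end. The remaining terms give $cw_k^{-\gamma}$ times

$$\theta_k^{-\gamma}\big(1+O(k^{-\alpha})\big)+\sum_{j=1}^{k-1}\Big(1-\frac jk\Big)^{1-\gamma}\big[(j+\theta_k)^{-\gamma}-(j-\theta_k)^{-\gamma}\big]+O\Big(k^{\gamma-1}\sum_{j=1}^{k-1}(j(k-j))^{-\gamma}\Big).$$

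The last error is $O(k^{-1}\log k)$. The square bracket is $O(j^{-\gamma-1})$. Splitting at $j=k/2$ shows that replacing its weight by $1$, and extending the sum to infinity, also costs $O(k^{-1}\log k)$. Therefore (12) becomes

$$y_k-y_{k-1}=\frac{z_k}{4k}+\sigma_kc\,w_k^{1-\gamma}g(\theta_k)+O(\eta_k),\qquad\eta_k=A_kk^{-\alpha}\log k+k^{-1-\alpha}.\tag{14}$$

In particular, $y_k-y_{k-1}=O(1)$ and $|y_k|\le CY_k$.

*Step 6: the increment of $H$.* Both $\mu_k$ and $\mu_{k-1}$ equal $w_k/2+O(1)$, so

$$y_k+y_{k-1}=\tfrac12w_k(z_{k+1}-z_{k-1})+O(Y_k/k).$$

Multiplying by (14) gives

$$y_k^2-y_{k-1}^2=\Big[\tfrac1{16}z_k+\sigma_k\kappa_kg(\theta_k)\Big](z_{k+1}-z_{k-1})+O(Y_k\eta_k).\tag{15}$$

Next, $W_{k\pm1}=G(\theta_k+\Delta_\pm)$, where $\Delta_\pm=\sigma_k(z_{k\pm1}-z_k)=O(Y_k/k)$. We claim that

$$\kappa_k(W_{k+1}-W_{k-1})=-\sigma_k\kappa_kg(\theta_k)(z_{k+1}-z_{k-1})+O(Y_k\eta_k).\tag{16}$$

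If $\gamma\le2$, the derivatives of $G$ are bounded on the relevant interval. Moreover, $\Delta_++\Delta_-=O(1/k)$ and $\Delta_\pm^2=O(1/k)$. The second- and third-order Taylor terms therefore total $O(\kappa_kY_k/k^2)=O(A_kY_k/k)$.

If $\gamma>2$, then $\Delta_\pm=o(\theta_k)$. The first-order Taylor remainder is $O(\kappa_k\theta_k^{-\gamma-1}k^{-2})=O(A_kk^{-\alpha})$. This proves (16) in both cases.

The coefficients $Y_k^{-2}$ and $\kappa_kY_k^{-2}$ are nonincreasing, and they multiply nonnegative quantities in $H_k$. Adding (15) and (16) thus yields

$$H_k-H_{k-1}\le C\eta_k/Y_k.\tag{17}$$

*Step 7: summability.* If $\gamma\le2$, then $A_k/Y_k\le Ck^{-\gamma/2}$. The right side of (17) is then $O(k^{-3/2}\log k)$.

If $\gamma>2$, multiply (14) at index $i$ by $z_i$, and use

$$z_i(y_i-y_{i-1})=z_{i+1}y_i-z_iy_{i-1}-y_i^2/\mu_i,\qquad(\tfrac14-\theta)g(\theta)\ge\tfrac18\theta^{-\gamma}-C.$$

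Sum over $i\in[L,2L]\cap[K,k]$, for any $L\ge K$. The $y_i$ are bounded, the sums of $1/i$ and $w_i^{1-\gamma}$ are $O(1)$, and $\eta_i=o(1)A_i+i^{-1-\alpha}$. We obtain $\sum A_i\le C$ on every such range. Summing over dyadic ranges gives

$$\sum_{i=K}^k\eta_i\le CK^{-\alpha}\log K.$$

In both cases the total increase of $H$ is less than $1$ for large $K$. This closes the induction.

*Step 8: initial data.* Work on a line through the origin. On block $K-1$, of length $\ell=K-1$, prescribe $\theta_{K-1}=\theta_K=1/4$. For large $K$, formula (6) with the force in place of $\delta^2x$ maps the box

$$\tfrac14j(\ell-j)\le\sigma_{K-1}x_{T_{K-1}+j}\le j(\ell-j)$$

into itself. Brouwer's theorem gives a regular solution, and it has $H_{K-1}\le1+cG(\frac14)<M-1$.

The hypotheses of the claim are strict inequalities. Together with $\Lambda<1$, they hold on a bounded open neighborhood $U\subset\mathbb R^{2d}$ of the initial data of this solution.

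The vector and scalar speeds differ by $O(\Lambda/|x_n|)=o(1)$, and $V(u)=a|u|+o(|u|)$. The computation in Lemma 6 therefore gives $E_n\sim h^2a^2k^2/8$ on block $k$, uniformly on $U$. Since $n\sim k^2/2$, the heating rate is $a^2h/4$.

The forward images of $U$ have equal volume and eventually leave every compact set. Their union is the required open set of infinite volume. ∎

### B.4 Confinement below the onset

We use Moser's twist theorem [13] in the following form. Given $\tau>0$, there are $k$ and $\eta_0>0$ with this property. Suppose that a map from $(\mathbb R/\mathbb Z)\times[-1,1]$ into the cylinder is $\eta_0$-close in $C^k$ to $(t,y)\mapsto(t+\omega-\tau y,y)$, for some $\omega\in[0,1]$. Suppose also that every closed graph over the circle meets its image. Then the map has an invariant closed graph.

**Proof of Theorem 5, part 1.** With $w=hJ$, one step is

$$\Phi(x,w)=(x+w',w'),\qquad w'=w+\varepsilon F(x).$$

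For small $h$, the equation defining $F$ is a contraction. In a narrower strip, $F$ is therefore holomorphic, has uniformly exponential tails, and satisfies $F-\mathcal N=O(\varepsilon)$.

*Step 1: one crossing.* Fix a small $s>0$, and let $\varepsilon\to0$. On the side $\sigma=\pm$, introduce coordinates $(t,y)$ by

$$x=\frac{\sigma\varepsilon(I^2-a_\sigma^2t^2)}{2a_\sigma},\qquad w=-\sigma\varepsilon a_\sigma\big(t-\tfrac12\big),\qquad I=\frac s\varepsilon+y.$$

A step with the constant force $-\sigma a_\sigma$ is exactly the translation $\mathsf T(t,y)=(t+1,y)$.

Start on the right, with $(t,y)$ in a bounded complex set whose imaginary parts are bounded independently of $s$. Along the constant-force motion, $|\operatorname{Im}x|\le Cs$. The orbit thus stays in the strip if $s$ is small.

Take $L=\lceil C_s\log(1/\varepsilon)\rceil$, with $C_s$ large. More than $L$ steps from a crossing, $F$ is within $O(\varepsilon^3)$ of its limit. The $O(1/\varepsilon)$ such steps perturb $(t,y)$ by $o(1)$.

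Near the crossing, label the steps by $t-I/a=\vartheta+j$, with $\vartheta$ bounded and $j\in\mathbb Z$. For $|j|\le L+1$,

$$w=-s+O(\varepsilon L),\qquad x=-s(\vartheta+j)+O(\varepsilon L^2).$$

Let $(t',I')$ be the left coordinates at $j=L+1$. The formula for $x$ gives $t'+I'/b=\vartheta+L+1+o(1)$. The values of $w$ at $j=-L$ and $j=L+1$ are, respectively,

$$-\varepsilon\big[I+a(\vartheta-L-\tfrac12)\big]+o(\varepsilon),\qquad-\varepsilon\big[I'-b(\vartheta+L+\tfrac12)\big]+o(\varepsilon).$$

Summing the intervening forces gives $I'-I=S(\vartheta)+o(1)$, where

$$S(\vartheta)=\lim_{L\to\infty}\Big[(a+b)\vartheta+(b-a)\big(L+\tfrac12\big)-\sum_{|j|\le L}\mathcal N(-s(\vartheta+j))\Big].$$

The function $S$ has period $1$. Its mean is $-s^{-1}\int_{\mathbb R}(\mathcal N-\mathcal N_\infty)$, where $\mathcal N_\infty$ equals $-a$ on the right and $b$ on the left. Since $\int\mathcal N'=-(a+b)$, Poisson summation and analyticity give

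$$S'(\vartheta)=a+b+s\sum_j\mathcal N'(-s(\vartheta+j))=O(e^{-c_1/s}).$$

Reflection treats the return crossing, and its mean is the opposite of this one.

*Step 2: an invariant curve.* Compose the two crossings. For a suitable integer $m=m(\varepsilon)$ and some $\omega\in[0,1)$,

$$\Phi^m(t,y)=(t+\omega-\tau y,\ y)+O(e^{-c_1/s})+o(1),\qquad\tau=\frac2a+\frac2b.$$

By Cauchy's estimates, this also holds in $C^k$ on any fixed real rectangle. On that rectangle, $\Phi-\mathsf T=o(1)$ in $C^k$.

Define $\Theta$ to be the identity near $t=0$ and $\Phi\mathsf T^{-1}$ near $t=1$, interpolating with a fixed cutoff. Extend it by $\Theta\mathsf T=\Phi\Theta$. Then $\Theta$ is $C^k$-close to the identity. The map $\Theta^{-1}\Phi^m\Theta$ commutes with $\mathsf T$, so it descends to an annulus map satisfying the same estimate.

To check the intersection property, note that

$$\Phi^*(w\,dx)-w\,dx=d\Sigma,\qquad\Sigma=\tfrac12w'^2+\varepsilon\int_0^xF.$$

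Lift an essential closed curve of the annulus, and take an arc $\zeta$ of the lift from a point $P$ to $\Phi P$. The number $\int_\zeta w\,dx-\Sigma(P)$ is independent of $P$, and is unchanged when $\Phi$ is applied to $\zeta$. For two disjoint essential curves, these numbers differ by the area between the curves, up to sign. So every closed graph meets its image.

Moser's theorem now gives an invariant curve, provided that first $s$ and then $\varepsilon$ are chosen small.

*Step 3: confinement.* Let $\zeta$ be a fundamental arc of this curve, and put $\Gamma=\bigcup_{n\in\mathbb Z}\Phi^n\zeta$. The arc $\Phi^m\zeta$ is another fundamental arc of the same curve. Hence $\Gamma$ is a finite union of arcs, and is compact and invariant.

By Step 1, $\varepsilon E=s^2/2+o(1)$ on $\Gamma$, and $\Gamma$ contains a loop winding once around the origin. For small $\varepsilon$, the sets $\{\varepsilon E\le s^2/4\}$ and $\{\varepsilon E>s^2\}$ are connected and miss $\Gamma$. The first contains the origin, so it lies in a bounded component of $\mathbb R^2\setminus\Gamma$. The second lies in the unbounded component.

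The homeomorphism $\Phi$ preserves the unbounded component. No rollout can therefore pass from the first set to the second. Take $c=s^2/4$. ∎
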